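# A Short Proof of the Comparison Theorem for p-Convex, Proximally Smooth, Quasi-Convex, Strictly Quasi-Convex and Approximately Convex Sets

Claude

*Autonomous unpublished manuscript*

We give a self-contained proof of G. Chavent's comparison theorem for generalized convex sets in a Hilbert space: i) quasi-convex sets are p-convex, ii) locally closed p-convex sets are quasi-convex, iii) closed strictly quasi-convex sets are proximally smooth, and iv) locally closed p-convex sets are approximately convex, but not conversely. The theory of geodesics on p-convex sets, which the original proof quotes, is replaced by one energy inequality applied to three test curves. Apart from the elementary calculus of curves in a Hilbert space, no outside result is used.

*Keywords:* p-convexity, prox-regularity, proximal smoothness, quasi-convexity, strict quasi-convexity, approximate convexity, finite curvature paths, Hilbert space

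## 1. Introduction

This note is about five ways of relaxing the convexity of a subset $D$ of a Hilbert space $H$, and about how little is needed to compare them.

Two of them descend from the sets of positive reach of H. Federer [11] (1959) and can be described by normal vectors. They are the *p-convex* sets of A. Canino [3] (1988) and the *proximally smooth* sets of F. H. Clarke, R. J. Stern and P. R. Wolenski [9] (1995). A third one, the *approximate convexity* studied by H. Van Ngai and J.-P. Penot [13] (2007), is a condition on the distance function. The last two, *quasi-convexity* and *strict quasi-convexity*, were designed by G. Chavent [5, 6] (1991) for nonlinear least squares. They replace segments by paths of finite curvature.

The relations between these classes were established by Chavent [8] (2015). His proof is brief because it quotes a great deal:

- Canino's results [3, 4] on the projection on a p-convex set, and on the existence, uniqueness, location and curvature of its geodesics;
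- the quasi-convexity of strictly quasi-convex sets [7];
- a characterization of proximal smoothness from [9];
- an estimate of G. Colombo and L. Thibault [10].

The main difficulty is to join nearby points of $D$ by paths of bounded curvature, in a space without local compactness. The closest later work on this question is by G. M. Ivanov, M. S. Lopushanski and G. E. Ivanov [12] (2024). They obtain shortest curves in proximally smooth sets, with uniqueness and optimal constants, by means of strongly convex segments, inscribed polygons, a discrete energy and a discrete Wirtinger inequality. To use their theorem for p-convex sets one must also localize, for instance with a result of M. Rmoutil and L. Zajíček [14] (2026).

We show that the comparison needs none of these results. Sections 2 to 5 give the definitions, together with two estimates for p-convex sets and their proofs. In Section 6 we prove Theorem 1.1 of [8] in full:

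**Theorem 1.1.** *For a subset $D$ of a Hilbert space $H$, the following hold.*

1. *If $D$ is quasi-convex, then it is p-convex.*
2. *If $D$ is locally closed and p-convex, then it is quasi-convex.*
3. *If $D$ is closed and strictly quasi-convex, then it is proximally smooth.*
4. *If $D$ is locally closed and p-convex, then it is approximately convex. The converse fails, even for closed subsets of the plane.*

Parts 1 and 3 both follow from the sign of one derivative (Lemma 6.1). Part 2 rests on inequality (9), which bounds the energy of a projected curve. Applied to a segment, it gives a short path. Applied to the mean of two paths, it gives a path of least energy. Applied to a perturbation of that path, it bounds the curvature. The implication in part 4 is one of the estimates of Section 2, and the counterexample is checked with tangent lines.

The contribution is this shorter route, and its ingredients have antecedents. The estimates of Section 2 are known; see [3, 9] for the first and [1, 8, 10] for the second. The energy functional on p-convex sets is Canino's tool [3, 4], and so, to our knowledge, is the device of projecting a perturbed curve. Projecting the mean of two curves is the central idea of the existence proof in [12]. The last computation of Section 6.2 follows [8], and our counterexample is the region below the curve used there. We do not recover the finer results of [4, 12] on geodesics, which Theorem 1.1 does not require.

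Throughout, $H$ is real, with scalar product $(\cdot,\cdot)$ and norm $|\cdot|$, and $D$ is nonempty. Open and closed balls are written $B_o(x,r)$ and $B(x,r)$. We abbreviate $d(z,D)$ to $d(z)$, and call *projection* of $z$ any $X\in D$ with $|z-X|=d(z)$. Given $z_0,z_1\in H$ and $t\in[0,1]$, we put $z_t=(1-t)z_0+tz_1$. Curves are defined on $[0,1]$. The space $W^{1,2}$ consists of the absolutely continuous curves in $H$ with square integrable derivative, and $W^{2,\infty}$ of the curves with Lipschitz derivative.

## 2. P-convex and proximally smooth sets

The *Fréchet normal cone* $N(x)$ to $D$ at $x\in D$, written $\partial^-I_D(x)$ in [8], is the set of $n\in H$ such that $(n,y-x)\le o(|y-x|)$ as $y\to x$ in $D$. The identity

$$|z-y|^2-|z-x|^2=|y-x|^2-2(z-x,y-x)\tag{1}$$

shows that $z-x\in N(x)$ whenever $x$ is a projection of $z$.

**Definition 2.1.** The set $D$ is *p-convex* if, for some continuous $p:D\to[0,\infty[$,

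$$(n,y-x)\le p(x)\,|n|\,|y-x|^2\qquad\forall x,y\in D,\ \forall n\in N(x).\tag{2}$$

**Definition 2.2.** The set $D$ is *locally closed* if each $x\in D$ admits $r>0$ such that $D\cap B(x,r)$ is closed. It is *proximally smooth* if it is closed and, for some $\delta>0$, the function $d$ is continuously differentiable on $\{z\mid 0<d(z)<\delta\}$.

We use one classical fact about arbitrary closed sets, due to S. B. Stechkin [15]. For completeness, a proof is given at the end of Section 6.

**Property 2.3.** *If $F\subset H$ is closed and nonempty, the points which have a nearest point in $F$ are dense in $H$.*

The first estimate concerns the projection.

**Property 2.4.** *Let $P>0$, and let $F\subset D$ be closed in $H$. Suppose that (2) holds at every $x\in F$ with $P$ in place of $p(x)$. Let $U$ be an open set on which $d(z)=d(z,F)$ and $2Pd(z)<1$. Then each $z\in U$ has exactly one projection $\pi(z)$ lying in $F$, and*

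$$|\pi(z_0)-\pi(z_1)|\le\frac{|z_0-z_1|}{1-Pd(z_0)-Pd(z_1)}\qquad\forall z_0,z_1\in U.\tag{3}$$

**Proof.** Suppose first that $z_0,z_1\in U$ have nearest points $X_0,X_1$ in $F$. These are projections on $D$, so $z_j-X_j\in N(X_j)$. Adding the inequalities (2) at $X_0$ and at $X_1$ gives

$$|X_0-X_1|^2-(z_0-z_1,X_0-X_1)\le P\big(d(z_0)+d(z_1)\big)|X_0-X_1|^2 .$$

This proves (3) for such points, and uniqueness on taking $z_0=z_1$.

By Property 2.3, any $z\in U$ is a limit of points of $U$ which have nearest points in $F$. By (3) these nearest points form a Cauchy sequence. Its limit lies in $F$ and is a projection of $z$. $\square$

Now let $D$ be locally closed and p-convex, and let $x\in D$. Put $P=p(x)+1$, and choose $r=r(x)>0$ so small that

$$20Pr\le1,\qquad F=D\cap B(x,10r)\ \text{is closed},\qquad p\le P\ \text{on }F.\tag{4}$$

Let $U=B_o(x,5r)$. A point $z\in U$ satisfies $d(z)<5r$, while every point of $D\setminus F$ is farther than $5r$ from $z$. Hence $d(z)=d(z,F)$ and $2Pd(z)<1/2$. So Property 2.4 applies, and $\pi$ is 2-Lipschitz on $U$.

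The second estimate concerns the distance function on this ball.

**Property 2.5.** *Let $D$ be locally closed and p-convex, and let $x,P,U$ be as above. Then for $z_0,z_1\in U$ and $t\in[0,1]$,*

$$d(z_t)\le(1-t)d(z_0)+t\,d(z_1)+4P\,t(1-t)|z_0-z_1|^2.\tag{5}$$

**Proof.** We may suppose $d(z_t)>0$. Put $X=\pi(z_t)$ and $n=(z_t-X)/d(z_t)$, a unit vector of $N(X)$. For $j=0,1$, inequality (2) and the Lipschitz bound on $\pi$ give

$$d(z_j)\ge(n,z_j-\pi(z_j))\ge(n,z_j-X)-P|\pi(z_j)-X|^2\ge(n,z_j-X)-4P|z_j-z_t|^2 .$$

Adding these inequalities with the weights $1-t$ and $t$ gives (5). $\square$

## 3. Approximately convex sets

In this class the quadratic error term of (5) is relaxed to a small linear one.

**Definition 3.1.** The set $D$ is *approximately convex* if, for all $x\in D$ and $\epsilon>0$, there is $\delta>0$ such that

$$d(z_t)\le(1-t)d(z_0)+t\,d(z_1)+\epsilon\,t(1-t)|z_0-z_1|\tag{6}$$

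for all $z_0,z_1\in B(x,\delta)$ and $t\in[0,1]$.

## 4. Quasi-convex sets

We use the definitions of [8]. For $z\in H$ and a curve $\gamma$, put $d^2_{z,\gamma}(t)=|z-\gamma(t)|^2$. An *$\eta$-projection* of $z$ is a point $a\in D$ with $|z-a|\le d(z)+\eta$.

**Definition 4.1.** A *family of finite curvature paths* of $D$ is a set $\mathcal P\subset W^{2,\infty}$ of curves with values in $D$ and constant speed $|\gamma'|$, which is stable by restriction. This means that $t\mapsto\gamma(t'+t(t''-t'))$ belongs to $\mathcal P$ whenever $\gamma\in\mathcal P$ and $0\le t'<t''\le1$.

**Definition 4.2.** The set $D$ is *quasi-convex* if there are such a family $\mathcal P$, a neighborhood $\vartheta$ of $D$ and a lower semicontinuous (l.s.c.) function $\eta_{\max}:\vartheta\to\,]0,+\infty]$ with the following property. For each $z\in\vartheta$ and $0<\eta<\eta_{\max}(z)$ there is $\alpha>0$ such that any two $\eta$-projections of $z$ are joined by a path $\gamma\in\mathcal P$, and

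$$\tfrac12\,(d^2_{z,\gamma})''\ge\alpha|\gamma'|^2\quad\text{a.e. on }[0,1].\tag{7}$$

**Remark 4.3.** One may ask for (7) along one path of $\mathcal P$ joining the two points, or along all of them. We assume only the first in part 1 and prove the second in part 2. So Theorem 1.1 holds under either reading. $\square$

## 5. Strictly quasi-convex (s.q.c.) sets

A point $t\in[0,1]$ is *stationary* for $f\in\mathcal C^1([0,1])$ if $f'(t)(t'-t)\ge0$ for all $t'\in[0,1]$. Every minimizer of $f$ is stationary, and $0$ is stationary as soon as $f'(0)\ge0$. Definitions 5.2 to 5.4 of [8] combine into the following one.

**Definition 5.1.** The *global radius of curvature* $R_G(D,\mathcal P)\in[0,+\infty]$ is the infimum of $|z-\gamma(t)|$ over all $\gamma\in\mathcal P$, $z\in H$ and $t\ne t'$ such that both $t$ and $t'$ are stationary for $d^2_{z,\gamma}$.

**Definition 5.2.** The set $D$ is *strictly quasi-convex* if it has a family $\mathcal P$ of finite curvature paths such that $R_G(D,\mathcal P)>0$ and, for any distinct $x,y\in D$, some $\gamma\in\mathcal P$ has $\gamma(0)=x$ and $\gamma(1)=y$.

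## 6. Proof of Theorem 1.1

### 6.1. Quasi-convexity implies p-convexity

The following lemma describes a failure of (2) in terms of paths. It will be used again in Section 6.3.

**Lemma 6.1.** *Let $x,y\in D$, $n\in N(x)$ and $\rho>0$ satisfy $2\rho\,(n,y-x)>|n|\,|y-x|^2$. Then there is $z\in H$ with $|z-y|<|z-x|<\rho$ such that, for every $\mathcal C^1$ curve $\gamma$ going from $x$ to $y$ in $D$, the function $f=d^2_{z,\gamma}$ satisfies*

$$f'(0)\ge0\qquad\text{and}\qquad f(1)<f(0).\tag{8}$$

**Proof.** We may take $|n|=1$. Choose $s\in\,]0,\rho[$ with $2s(n,y-x)>|y-x|^2$, and put $z=x+sn$. Then $|z-y|<|z-x|=s$ by (1), that is, $f(1)<f(0)$. Since $n\in N(x)$, we have $(n,\gamma(t)-x)\le o(t)$ as $t\to0$. Hence $f'(0)=-2s(n,\gamma'(0))\ge0$. $\square$

Let $D$ be quasi-convex. Extend $\eta_{\max}$ by $0$ outside $\vartheta$, and define

$$\rho(x)=\min\Big\{1,\ \inf_{z\in H}\max\{|z-x|,\eta_{\max}(z)\}\Big\}.$$

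This function is 1-Lipschitz. It is positive on $D$, because lower semicontinuity gives, for each $x\in D$, a number $c>0$ such that $\eta_{\max}\ge c$ on $B(x,c)$. Hence $p=1/(2\rho)$ is continuous on $D$.

Suppose that (2) fails for this $p$ and some $x,y,n$. Take $z$ from Lemma 6.1 with $\rho=\rho(x)$, and put $\eta=|z-x|>0$. Since $\eta<\rho(x)$, the definition of $\rho$ forces $\eta_{\max}(z)>\eta$, and in particular $z\in\vartheta$. Both $x$ and $y$ are $\eta$-projections of $z$, so they are joined by a path along which $d^2_{z,\gamma}$ is convex. But no convex function satisfies (8). Hence (2) holds, and $D$ is p-convex.

### 6.2. For locally closed sets, p-convexity implies quasi-convexity

The *energy* and the *length* of $\gamma\in W^{1,2}$ are

$$E(\gamma)=\int_0^1|\gamma'|^2\,dt,\qquad \ell(\gamma)=\int_0^1|\gamma'|\,dt.$$

By the Cauchy–Schwarz inequality $\ell(\gamma)^2\le E(\gamma)$, with equality only when the speed is constant a.e.

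Call a curve $\gamma\in W^{1,2}$ with values in $D$ *minimal* if it has least energy among such curves with the same endpoints. A restriction of a minimal curve is minimal, since otherwise a better piece could be spliced in. A minimal curve also has constant speed: its constant speed reparametrization has energy $\ell(\gamma)^2$, so $E(\gamma)\le\ell(\gamma)^2$. Therefore

$$\mathcal P=\{\text{minimal curves which belong to }W^{2,\infty}\}$$

is a family of finite curvature paths.

**Lemma 6.2.** *Let $D$ be locally closed and p-convex, let $x\in D$, and let $P,r$ be as in (4). Then any two points $a,b\in D\cap B_o(x,r)$ are joined by a minimal curve. Every minimal curve $\gamma$ joining them satisfies*

$$\ell(\gamma)<4r,\qquad\gamma\in W^{2,\infty},\qquad|\gamma''|\le2P|\gamma'|^2\ \text{a.e.}$$

**Proof.** Let $\mu$ be the infimum of the energies of the curves going from $a$ to $b$ in $D$. Let $\sigma\in W^{1,2}$ be any curve going from $a$ to $b$ in $U=B_o(x,5r)$. Since $\pi$ is Lipschitz, $\pi\circ\sigma$ belongs to $W^{1,2}$, and it goes from $a$ to $b$ in $D$. Applying (3) to its difference quotients bounds its speed a.e. by $|\sigma'|/(1-2Pd(\sigma))$. Hence

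$$\mu\le\int_0^1\frac{|\sigma'(t)|^2}{\big(1-2Pd(\sigma(t))\big)^2}\,dt.\tag{9}$$

We make three choices of $\sigma$.

*i) The segment.* For the segment from $a$ to $b$, (9) gives $\mu\le4|a-b|^2<16r^2$. Any curve which starts at $a$ and has energy less than $16r^2$ has length less than $4r$, so it stays in $U$.

*ii) The mean of two curves.* Let $\gamma_0,\gamma_1$ go from $a$ to $b$ in $D$, with energies at most $\mu+\epsilon<16r^2$. Put $\sigma=(\gamma_0+\gamma_1)/2$, which lies in $U$, and $\Delta=E(\gamma_0-\gamma_1)$. The two curves start at the same point, so $|\gamma_0(t)-\gamma_1(t)|^2\le\Delta$ for all $t$. By (5), the number $m=\max_t d(\sigma(t))$ is at most $P\Delta$. Now (9) and the parallelogram law give

$$(1-4P^2\Delta)\,\mu\ \le\ (1-2Pm)^2\mu\ \le\ E(\sigma)\ \le\ \mu+\epsilon-\Delta/4 ,$$

so that

$$\big(\tfrac14-4P^2\mu\big)\,\Delta\le\epsilon .$$

Here $4P^2\mu<64P^2r^2<\frac14$ by (4). Hence every minimizing sequence is a Cauchy sequence in $W^{1,2}$. It converges uniformly as well, so its limit takes values in the closed set $F$. This limit is a minimal curve from $a$ to $b$.

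*iii) A perturbation.* Let $\gamma$ be any minimal curve from $a$ to $b$. Then $|\gamma'|^2=\mu$ a.e., and by i) the curve has length less than $4r$ and lies in $U$. Let $\varphi:[0,1]\to H$ be Lipschitz, with $\varphi(0)=\varphi(1)=0$. For small $s>0$, the curve $\sigma=\gamma+s\varphi$ lies in $U$ and satisfies $d(\sigma)\le s|\varphi|$. So (9) gives

$$\mu\le\int_0^1\frac{|\gamma'+s\varphi'|^2}{(1-2Ps|\varphi|)^2}\,dt=\mu+2s\int_0^1\big[(\gamma',\varphi')+2P\mu|\varphi|\big]\,dt+O(s^2),$$

and therefore

$$-\int_0^1(\gamma',\varphi')\,dt\le2P\mu\int_0^1|\varphi|\,dt.\tag{10}$$

This is the weak form of the bound $|\gamma''|\le2P\mu$. Explicitly, let $0<t_0<t_1<1$ be points where $\gamma$ is differentiable, let $e$ be a unit vector, and let $h>0$ be small. Take $\varphi'=e/h$ on $[t_0,t_0+h]$, $\varphi'=-e/h$ on $[t_1,t_1+h]$, and $\varphi'=0$ elsewhere. Then $\int_0^1|\varphi|\,dt=t_1-t_0$, and letting $h\to0$ in (10) yields

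$$(\gamma'(t_1)-\gamma'(t_0),e)\le2P\mu\,(t_1-t_0).$$

As $e$ is arbitrary, $\gamma'$ agrees a.e. with a $2P\mu$-Lipschitz function. $\square$

It remains to choose $\vartheta$ and $\eta_{\max}$. With $r(x)$ as in (4), put

$$\eta_{\max}(z)=\sup_{x\in D}\Big(\frac{r(x)}2-|z-x|\Big),\qquad\vartheta=\{z\in H\mid\eta_{\max}(z)>0\}.$$

A supremum of continuous functions is l.s.c., so $\eta_{\max}$ is l.s.c. and $\vartheta$ is open. Clearly $\vartheta$ contains $D$.

Let $z\in\vartheta$ and $0<\eta<\eta_{\max}(z)$. Pick $x\in D$ with $|z-x|+\eta<r/2$, where $r=r(x)$. Every $\eta$-projection $a$ of $z$ satisfies $|z-a|<r/2$, and hence $|a-x|<r$. By Lemma 6.2, any two $\eta$-projections are joined by a path of $\mathcal P$. Along any such path $\gamma$ we have $|z-\gamma(t)|<r/2+4r<5r$, so that, almost everywhere,

$$\tfrac12\,(d^2_{z,\gamma})''=|\gamma'|^2-(z-\gamma,\gamma'')\ge(1-10Pr)\,|\gamma'|^2\ge\tfrac12|\gamma'|^2 .$$

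This is (7) with $\alpha=1/2$, and $D$ is quasi-convex.

### 6.3. For closed sets, strict quasi-convexity implies proximal smoothness

Let $D$ be closed and s.q.c., and let $\delta$ be a real number with $0<\delta\le R_G(D,\mathcal P)$. We claim that (2) holds with the constant $p=1/(2\delta)$.

Suppose that it fails for some $x,y,n$. Take $z$ from Lemma 6.1 with $\rho=\delta$, and a path $\gamma\in\mathcal P$ from $x$ to $y$. By (8), the point $0$ is stationary for $d^2_{z,\gamma}$ but is not a minimizer. A minimizer is then a second stationary point. Definition 5.1 gives $R_G(D,\mathcal P)\le|z-x|<\delta$, a contradiction.

So Property 2.4 applies with $F=D$, $P=1/(2\delta)$ and $U=\{z\mid d(z)<\delta\}$, and provides a continuous projection $\pi$ on $U$. For $z,w\in U$,

$$|w-\pi(w)|^2-|z-\pi(w)|^2\ \le\ d(w)^2-d(z)^2\ \le\ |w-\pi(z)|^2-|z-\pi(z)|^2 .$$

As $w\to z$, both bounds equal $2(z-\pi(z),w-z)+o(|w-z|)$. Thus $d^2$ has the continuous gradient $2(z-\pi(z))$ on $U$. Hence $d$ is continuously differentiable where $0<d<\delta$, and $D$ is proximally smooth.

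### 6.4. For locally closed sets, p-convexity is strictly stronger than approximate convexity

Let $D$ be locally closed and p-convex, let $x\in D$ and $\epsilon>0$, and let $P,r$ be as in (4). Then (5) implies (6) with $\delta=\min\{r,\epsilon/(8P)\}$. So $D$ is approximately convex.

To disprove the converse, consider the closed set

$$D=\{(u,v)\in\mathbb R^2\mid v\le|u|^{3/2}\}.$$

The vector $n=(0,1)$ belongs to $N(0)$. For $y=(u,u^{3/2})$, inequality (2) would read $u^{3/2}\le p(0)(u^2+u^3)$, which is false for small $u>0$. So $D$ is not p-convex.

We now check (6) near a point $x\in D$. Near an interior point $d$ vanishes, so let $x\in\partial D$. For $Y\in\partial D$, let $\nu(Y)$ be the upward unit normal, which depends continuously on $Y$. The function $|u|^{3/2}$ is convex, so the half-plane below each of its tangents lies in $D$. Hence

$$d(w)\le(\nu(Y),w-Y)\qquad\forall w\notin D,\ \forall Y\in\partial D.\tag{11}$$

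To each $z\in\mathbb R^2$ we attach a point $Y_z\in\partial D$. If $z\notin D$, it is a projection of $z$. If $z\in D$, it is the boundary point with the same abscissa as $z$. Put $n_z=\nu(Y_z)$. In both cases $(n_z,z-Y_z)\le d(z)$, so (11) gives

$$d(w)\le d(z)+(n_z,w-z)\qquad\forall w\notin D,\ \forall z\in\mathbb R^2.$$

If $z_t\in D$, then (6) is trivial. Otherwise take $w=z_t$ and $z=z_0,z_1$, and add with the weights $1-t$ and $t$:

$$d(z_t)\le(1-t)d(z_0)+t\,d(z_1)+t(1-t)\,(n_{z_0}-n_{z_1},z_1-z_0).$$

As $z\to x$ we have $Y_z\to x$, hence $n_z\to\nu(x)$. So $|n_{z_0}-n_{z_1}|\le\epsilon$ for all $z_0,z_1$ in a small ball around $x$, and (6) follows. The proof of Theorem 1.1 is complete.

**Proof of Property 2.3.** We use an iteration in the manner of J. M. Borwein and D. Preiss [2]. Fix $w_0\in H$ and $0<\epsilon<1$, and put $\epsilon_k=2^{-k}\epsilon$. For $k\ge0$, choose successively $x_k\in F$ and $w_{k+1}$ such that

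$$|w_k-x_k|^2\le d(w_k,F)^2+8^{-k},\qquad w_{k+1}=(1-\epsilon_k)w_k+\epsilon_kx_k .$$

The quantity $|w_{k+1}-y|^2-(1-\epsilon_k)|w_k-y|^2-\epsilon_k|x_k-y|^2$ does not depend on $y$. Equating its values at $y=x_k$ and $y=x_{k+1}$ gives

$$\begin{aligned}\epsilon_k|x_{k+1}-x_k|^2={}&\big(|w_{k+1}-x_{k+1}|^2-|w_{k+1}-x_k|^2\big)\\&+(1-\epsilon_k)\big(|w_k-x_k|^2-|w_k-x_{k+1}|^2\big)\ \le\ 2\cdot8^{-k}.\end{aligned}$$

Thus $|x_{k+1}-x_k|\le2^{-k}\sqrt{2/\epsilon}$, and $x_k$ converges to some $X\in F$.

Moreover $|w_{k+1}-x_{k+1}|^2\le|w_k-x_k|^2+8^{-k-1}$, so that $|w_k-x_k|\le M=(d(w_0,F)^2+2)^{1/2}$ for all $k$. Hence $|w_{k+1}-w_k|\le\epsilon_kM$, and $w_k$ converges to a point $w$ with $|w-w_0|\le2\epsilon M$. In the limit $|w-X|=d(w,F)$. Since $\epsilon$ is arbitrary, the property follows. $\square$
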